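# UPDATE STRATEGIES OF ARBITRARY ORDER FOR PERTURBED NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear integral equations containing a pointwise projection onto an interval are studied. They have weakly singular kernels and smooth data depending on finitely many parameters. Explicit update formulas of every order are constructed along continuous solution branches with invertible linearization, under a measure condition with an arbitrarily small exponent. For each $\eta>0$, an offline phase of $O(\varepsilon^{-\eta})$ real operations allows the solution to be evaluated at any parameter and any point, with error $\varepsilon$, in $O(\log(1/\varepsilon))$ operations. The active set may change its topology. For distributed control of the Poisson equation on a cube with bounds $a<0<b$, all hypotheses are verified for every smooth family of desired states that are analytic in space. A class of semilinear problems is also covered. An example with $C^\infty$ data shows that the measure condition cannot be omitted.

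## 1. Introduction

The subject of this paper is the parameter-dependent system
$$\phi=g(\theta)-G(\theta)F(\phi,u),\qquad u=\Pi_{[a,b]}\phi_1. \tag{$\mathcal D_\theta$}$$
Here $\phi=(\phi_1,\dots,\phi_m)$ is a function on a set $D$, $G(\theta)$ is a weakly singular integral operator, $F$ is smooth, and $\Pi=\Pi_{[a,b]}$ is the pointwise projection onto $[a,b]$. Optimality systems of control-constrained elliptic problems have this form. For $m=1$ and $F(\phi,u)=u$ one obtains the equation $u=\Pi(g(\theta)-G(\theta)u)$ of Griesse, Grund and Wachsmuth [9].

It was shown in [9] that the update
$$\mathcal C_3(\theta)=\Pi\big(\phi[\theta_0]+\phi'[\theta_0](\theta-\theta_0)\big)$$
recovers $u[\theta]$ with an error $o(|\theta-\theta_0|)$ in $L^\infty$. That paper also raised the question of how much work an update can save, particularly in nonlinear problems. Even with a quadratic error, a uniform grid of reference values for $d$ parameters needs about $\varepsilon^{-d/2}$ points to reach accuracy $\varepsilon$. Higher Taylor polynomials need not exist: the birth of a component of the active set produces terms such as $\int_{\mathbb R^N}(\theta-|x|^2)_+\,dx=C\theta_+^{1+N/2}$.

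Our main result, Theorem 6.1, shows that such singularities do not limit the order of an explicit update. Suppose that the data are smooth in the sense of Section 2, that $\phi[\cdot]$ is a continuous branch with invertible linearization, and that for some $\kappa>0$
$$\operatorname{meas}\{x:\operatorname{dist}(\phi_1[\theta](x),\{a,b\})\le t\}\le Ct^\kappa\quad\text{for all }\theta\text{ and }t>0. \tag{1.1}$$
Then the following holds for every order $\nu$ and every $\eta>0$.

* For small $\rho$, an explicit update with error $\rho^\nu$ on $|\theta-\theta_0|\le\rho$ can be computed in $O(\rho^{-\eta})$ operations.
* After $O(\varepsilon^{-\eta})$ operations offline, each value $u[\theta](x)$ is available with error $\varepsilon$ in $O(\log(1/\varepsilon))$ operations.

Thus the error decays faster than any power of the offline work. No transversality or regularity of the boundary of the active set is required. The formulas are piecewise semialgebraic in $(\theta,x)$. Without (1.1), such formulas may need of the order of $\varepsilon^{-1/6}$ pieces or more, even for one parameter and $C^\infty$ data (Theorem 7.1).

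First-order sensitivity is developed in [7, 9, 11]. Explicit solution maps are classical for finite-dimensional quadratic programs [4], but they can have exponentially many pieces [8]. A recent approximate scheme combines first-order models with an exact projection [19]. Reduced bases for control-constrained problems are studied in [1], where the exact projection obstructs the usual offline–online decomposition. Exponential convergence for a single boundary control problem is obtained in [16] under assumptions on the active set. We know of no earlier offline–online bound of arbitrary order across topological changes of the active set.

Several tools come from other work. Conditions like (1.1) appear in [14, 15]. Measuring functions by their semialgebraic approximations is an idea of Yomdin [18]. We use Collins' cylindrical decomposition with point location [3, 6], and the change of variable from the Yomdin–Gromov parametrization lemma [17]. Related quadrature rules are due to Saye [12]. Two-grid inverses and near/far splittings are standard for integral equations [10]. The new step is to arrange these tools so that the order can be raised without raising the exponent of the cost.

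Section 2 states the assumptions, and Section 3 develops a calculus for piecewise semialgebraic functions. Sections 4 and 5 treat the linearized problem and the nominal solution. The updates are analyzed in Section 6, and the counterexample is given in Section 7. Section 8 contains applications, including a proof of (1.1) for distributed control with analytic data.

## 2. Problem Setting

Let $\Theta=[0,1]^d$, and let $-\infty\le a<b\le\infty$ be constants. The set $D$ is a disjoint union of finitely many copies of $[0,1]^N$, with Lebesgue measure. Each copy is mapped into a common Euclidean space by a smooth bi-Lipschitz map, and $\operatorname{dist}(x,y)$ is the distance between the images. A cube and its boundary are examples. We have
$$\operatorname{meas}\{y:\operatorname{dist}(x,y)\le r\}\le Cr^N. \tag{2.1}$$
The symbol $\|\cdot\|$ denotes the supremum norm on bounded Borel functions and the associated operator norm.

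An *operation* is an arithmetic operation or comparison of real numbers, or an evaluation of a given smooth function. Mesh widths are tacitly rounded to powers of two.

A subset of $\mathbb R^n$ has *complexity* at most $\Lambda$ if it is given by a first-order formula in $+,\cdot,<$ with at most $\Lambda$ symbols. A real constant counts as one symbol. The complexity of a function is that of its graph. We use the following consequences of quantifier elimination and cell decomposition [3]:

* Such a set is a Boolean combination of $C(\Lambda)$ polynomial inequalities of degree at most $C(\Lambda)$. If $n=1$, it has at most $C(\Lambda)$ components.
* A formula without free variables can be decided in $C(\Lambda)$ operations. Hence a function value bounded by $B$ can be found with error $\varepsilon$ by bisection in $O(\log(B/\varepsilon))$ operations.
* For each $r$, a semialgebraic function of one variable is $C^r$ outside a finite set.

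**Definition 2.1.** *A* table *of size $M$ and complexity $\Lambda$ is a function given by a partition of its domain into $M$ sets and one function on each set, all of complexity at most $\Lambda$. A bounded function $w$ is* tabulable *if for every $\tau>0$ there are $\Lambda$, $C$ and an algorithm which, given $\varepsilon\in(0,\frac12)$, computes in $C\varepsilon^{-\tau}$ operations a table $\tilde w$ of complexity $\Lambda$ with $\|w-\tilde w\|\le\varepsilon$.*

Vector-valued functions, and functions on $D$, are treated componentwise and cube by cube. A bound on the cost is also a bound on the size. Every $C^\infty$ function on a cube is tabulable, by piecewise polynomial interpolation of sufficiently high fixed degree.

We call sets, functions and tables *simple* if their complexity is bounded independently of the accuracy, of the sizes of the tables involved, and of the reference parameter. This bound and the generic constants $C$ may depend on $\tau$ and on the complexity of the input. In contrast, **exponents denoted by $c$ never depend on the complexity of the input, and they depend on $\tau$ only where this is indicated.** Accuracies are assumed sufficiently small, and $\tau\le1$.

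Let $F\in C^\infty(\mathbb R^m\times\mathbb R;\mathbb R^m)$ and put
$$f(z)=F(z,\Pi z_1),\qquad f'(z)=\partial_zF(z,\Pi z_1)+\chi_{(a,b)}(z_1)\,\partial_uF(z,\Pi z_1)e_1^\top .$$
The following assumptions are in force in Sections 4–6.

1. The function $g$ is tabulable on $\Theta\times D$, and $\|g(\theta)-g(\theta')\|\le C|\theta-\theta'|$.
2. We have $\|G(\theta)-G(\theta')\|\le C|\theta-\theta'|$. For some $\sigma\in(0,1)$ and all $\alpha$, the kernel of $G(\theta)$ satisfies
$$|\partial_x^\alpha k(\theta,x,y)|\le C_\alpha\operatorname{dist}(x,y)^{\sigma-N-|\alpha|}.$$
3. The kernel is tabulable in the mean. That is, Definition 2.1 holds with the error $\sup_{\theta,x}\int_D|k-\tilde k|\,dy$, and with $\tilde k$ bounded by a fixed power of $1/\varepsilon$.
4. There is a continuous map $\phi[\cdot]:\Theta\to C(D)^m$ solving $(\mathcal D_\theta)$. With $T_\theta:=G(\theta)f'(\phi[\theta])$, the operator $I+T_\theta$ is injective for every $\theta$.
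5. Condition (1.1) holds for some $\kappa\in(0,1]$.

We cut off $F$ away from the bounded range of $(\phi,u)$, so that it has compact support. Then $f$ is bounded and Lipschitz continuous. The algorithms receive one piecewise constant approximation of $\phi$ on $\Theta\times D$, of a fixed accuracy independent of $\varepsilon$. It exists by continuity and serves to select the branch.

The next lemma provides the kernels needed in applications.

**Lemma 2.2.** *Assumptions (2) and (3) hold if, on each pair of cubes, $k$ is a finite sum of terms $K(\theta,x,y,Z(x,y))$ of the following kind. The map $Z$ is smooth with $\operatorname{dist}(x,y)\le C|Z(x,y)|$, and for bounded $z\ne0$ and all $\alpha,\alpha'$,*
$$|\partial_{\theta,x,y}^\alpha\partial_z^{\alpha'}K|\le C_{\alpha,\alpha'}|z|^{\sigma-N-|\alpha'|}.$$

*Proof.* Assumption (2) follows from the chain rule and (2.1).

For (3), let $\delta>0$ and set $\tilde K=0$ for $|z|_\infty<\delta$. On each dyadic shell $|z|_\infty\sim2^{-j}\ge\delta$, interpolate $K$ on a grid of width $2^{-j}\delta^\tau$ in $z$ and $\delta^\tau$ in the other variables. A sufficiently high fixed degree gives error $\delta$ with $C\delta^{-c\tau}\log(1/\delta)$ pieces.

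Let $\tilde Z$ be a table within $\delta^{N+2}$ of $Z$, and put $\tilde k=\tilde K(\theta,x,y,\tilde Z)$. The error is at most $C\delta$ where $|Z|_\infty\ge2\delta$. Elsewhere $\operatorname{dist}(x,y)\le C\delta$ and $|\tilde k|\le C\delta^{\sigma-N}$, so this region contributes $C\delta^\sigma$ to the integral. Take $\delta$ to be a small multiple of $\varepsilon^{1/\sigma}$. Since $\tau$ is arbitrary, (3) follows. ☐

## 3. Computation with Tables

We begin with the cylindrical decomposition. Its proof is included to show that the exponent does not depend on the complexity.

**Lemma 3.1.** *Given $M\ge2$ simple subsets of $[0,1]^n$, one can compute in $CM^{c(n)}$ operations a partition into simple cells such that each given set is a union of cells. In coordinates $(x',y)$, each cell is a graph $y=\xi(x')$ or a band $\xi(x')<y<\xi'(x')$ over a simple set, with simple functions $\xi<\xi'$. The cell containing a given point is found in $C\log M$ operations.*

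*Proof.* We use induction on $n$, the case $n=0$ being trivial. For each given set $S_i$, list $0$, $1$ and the boundary points of its fiber over $x'$ in increasing order. Pad the list with ones to a fixed length. This defines $O(M)$ simple functions $\xi_{ij}(x')$.

Apply the induction hypothesis to the $O(M^2)$ sets defined by
$$\xi_{ij}<\xi_{i'j'},\qquad (x',\xi_{ij})\in S_i,\qquad \big(x',\tfrac12(\xi_{ij}+\xi_{i,j+1})\big)\in S_i .$$
Over each resulting cell, the order of the $\xi_{ij}$ is constant. Sort them, and take the graphs and the bands between consecutive graphs. Each new cell is described by one base cell and at most two functions, so it is simple. A point is located by one binary search per coordinate. ☐

**Lemma 3.2.** *Let $w\in C^{r+1}(0,1)$ with $|w|\le B$, and suppose that neither $w^{(r)}$ nor $w^{(r+1)}$ changes sign. Divide $(0,1)$ into two end intervals of length $\delta$ and $O(\delta^{-1/r}\log(1/\delta))$ intervals $J$ with $|J|\le\delta^{1/r}\operatorname{dist}(J,\{0,1\})$. On each interval, interpolate $w$ at $r$ equidistant interior nodes. Then the error is at most $C_rB\delta$ on the intervals $J$, and at most $C_r\min\{B,\delta\sup|w'|\}$ on the end intervals.*

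*Proof.* Let $t\in(0,1)$ and $s=\min\{t,1-t\}$. Since $|w^{(r)}|$ is monotone, it is at least $|w^{(r)}(t)|$ on an interval of length $s/2$. The $r$-th difference of $w$ on that interval, with step $s/(2r)$, is bounded by $2^rB$. Hence $|w^{(r)}(t)|\le(4r/s)^rB$, which gives the first estimate. The second follows because interpolation is stable and reproduces constants. ☐

A sum of $M$ algebraic functions can have degree exponential in $M$. The next lemma replaces it by a simple table at polynomial cost.

**Lemma 3.3.** *Let $w_1,\dots,w_M$ be simple functions on $[0,1]^n$, bounded by $1/\varepsilon$. For every $\tau>0$, a simple table within $\varepsilon$ of $w=\sum_i w_i$ can be computed in $CM^{c(n)}\varepsilon^{-\tau}$ operations.*

*Proof.* Replacing $\varepsilon$ by $\min\{\varepsilon,1/M\}$ costs at most a factor $M$, so assume $M\le1/\varepsilon$. For $n=0$, use bisection on each summand.

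Let $n\ge1$ and fix $r$. Put $w_0(x',y)=y$, and write $\partial_j=(\partial_yw_j)^{-1}\partial_y$ wherever this is defined. Apply Lemma 3.1 to the $O(M^2)$ simple sets which record, for $0\le i,j\le M$,

* whether $w_i(x',\cdot)$ is $C^{r+1}$ near $y$,
* whether $|\partial_yw_i|\le|\partial_yw_j|$,
* the signs of $\partial_j^rw_i$ and $\partial_j^{r+1}w_i$.

On a graph, $w$ is a sum of $M$ simple functions of $x'$, and the induction hypothesis applies.

Consider a band. All $w_i$ are $C^{r+1}$ in $y$ there, since the exceptional sets have finite fibers. One index $j$ maximizes $|\partial_yw_j|$ throughout the band, and this maximum is at least $\partial_yw_0=1$. Thus $w_j(x',\cdot)$ maps each fiber diffeomorphically onto an interval of length at most $2/\varepsilon$. Normalize this interval affinely to $(0,1)$, and call the resulting simple coordinate $t=t(x',y)$.

As a function of $t$, each $w_i$ satisfies the hypotheses of Lemma 3.2 with $B=1/\varepsilon$, and $|\partial_tw_i|\le2/\varepsilon$. Take $\delta=\varepsilon^4$. On every interval of the graded partition, including the end intervals,
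$$\Big|w(x',y)-\sum_{l=1}^r\ell_l(t(x',y))\,w(x',y_l(x'))\Big|\le CM\delta/\varepsilon\le C\varepsilon^2 .$$
Here the $\ell_l$ are the Lagrange polynomials, and the nodes $y_l(x')$ are simple functions.

Each nodal value $w(x',y_l(x'))$, extended by zero outside the base cell, is a sum of $M$ simple functions of $n-1$ variables. Tabulate it with error $\varepsilon^2$ by induction, using an exponent $\tau'$. Form a common refinement of these $r$ tables by Lemma 3.1, whose exponent does not depend on $r$. Over each cell of the refinement, the approximate interpolant is simple.

The total error is $C\varepsilon^2\le\varepsilon$. The cost is at most $CM^c\varepsilon^{-4/r-c\tau'}\log(1/\varepsilon)$, with $c$ depending only on $n$. Choose $r$ large and $\tau'$ small. ☐

An *expression* is built from finitely many input functions on cubes by finitely many of the following steps: sums, products, the projection $\Pi$, substitution into a fixed compactly supported $C^\infty$ function, and integration of one variable over $[0,1]$. Constants may be inputs, variables may be renamed, and dummy variables may be added.

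**Proposition 3.4.** *For every expression $E$ there is an exponent $c(E)$ with the following property. Let the inputs be simple tables of size at most $M$, bounded by a fixed power of $1/\varepsilon$. Then, for every $\tau>0$, a simple table within $\varepsilon$ of the value of $E$ can be computed in $CM^{c(E)}\varepsilon^{-\tau}$ operations.*

*Proof.* All intermediate values, and the Lipschitz constants of all steps, are bounded by fixed powers of $1/\varepsilon$. It therefore suffices to perform each step with an accuracy that is a high fixed power of $\varepsilon$. This affects only the choice of $\tau$. Hence we may consider a single step, again with $M\le1/\varepsilon$.

Sums, products and projections of tables are tables on a common refinement. For a substitution, first replace the smooth function by a piecewise polynomial with $C\varepsilon^{-\tau}$ pieces. The composition is then a table.

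For an integration, write the table as a sum of $M$ simple functions bounded by $B$, and let $w$ be one of them. Lemma 3.1 gives $O(1)$ bands on which Lemma 3.2 applies in the coordinate $t=(y-\xi)/(\xi'-\xi)$. Integrating the interpolants approximates $\int_0^1w\,dy$ within $CB\delta$. The result is a sum of $O(\delta^{-1/r}\log(1/\delta))$ simple functions, each a bounded multiple of $(\xi'-\xi)(x')\,w(x',y_l(x'))$. Choose $\delta$ as a high power of $\varepsilon$, then choose $r$ large, and apply Lemma 3.3 to the total sum. ☐

## 4. Properties of the Linearized Problem

Let $P_h$ denote averaging over the cells of a grid of width $h$ on $D$. Assumption (2) and (2.1) imply
$$\|G(\theta)\chi_A\|\le C(\operatorname{meas}A)^{\sigma/N},\qquad \|(I-P_h)G(\theta)\|\le Ch^\sigma. \tag{4.1}$$
For the first bound, split the integral at distance $(\operatorname{meas}A)^{1/N}$ from $x$. For the second, split at a large multiple of $h$ and use the bound on $\partial_xk$ in the outer region. In particular, $G(\theta)$ is compact.

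We put $\beta=\kappa\sigma/N$, and we write $T_0=T_{\theta_0}$ for a reference parameter $\theta_0$.

**Lemma 4.1.** *If $|\theta-\theta_0|\le t\le1$ and $\psi,\hat\psi$ are within $t$ of $\phi[\theta_0]$, then*
$$\|G(\theta)f'(\psi)-T_0\|\le Ct^\beta, \tag{4.2}$$
$$\|G(\theta)(f(\psi)-f(\hat\psi))-T_0(\psi-\hat\psi)\|\le Ct^\beta\|\psi-\hat\psi\|. \tag{4.3}$$
*The inverses $(I+T_\theta)^{-1}$ are uniformly bounded, and $\phi[\cdot]$ is Lipschitz continuous with some constant $L$.*

*Proof.* Let $A$ be the set in (1.1) for $\theta_0$ and $t$. For $x\notin A$, the function $f$ has bounded second derivatives on the ball of radius $t$ around $\phi[\theta_0](x)$. On $A$ we use only that $f$ is Lipschitz and $f'$ is bounded. Since $\|G(\theta)\chi_A\|\le Ct^\beta$ and $\|G(\theta)-G(\theta_0)\|\le Ct$, both estimates follow.

By compactness of $T_\theta$ and Assumption (4), $I+T_\theta$ is invertible. By (4.2), it depends continuously on $\theta$, so its inverse is uniformly bounded.

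Finally, let $e=\phi[\theta]-\phi[\theta_0]$ and $t=\max\{|\theta-\theta_0|,\|e\|\}$. Subtracting the two equations and using (4.3) gives $\|e\|\le C|\theta-\theta_0|+Ct^\beta\|e\|$. For nearby parameters, uniform continuity allows the last term to be absorbed. ☐

We next approximate $(I+T_0)^{-1}$ to a fixed power of $t$, at a cost that contains only an arbitrarily small power of $1/t$.

**Proposition 4.2.** *Let $\tau>0$, let $t$ be small, and let $\psi$ be a simple table of size $M$ within $t$ of $\phi[\theta_0]$. In $CM^{c(\tau)}t^{-\tau}$ operations one can compute a simple table $\varrho$, bounded by a fixed power of $1/t$, such that $Rv=v+\int_D\varrho(\cdot,y)v(y)\,dy$ satisfies*
$$\|R\|\le C,\qquad \|I-R(I+T_0)\|\le Ct^\beta. \tag{4.4}$$

*Proof.* Tabulate $k(\theta_0,\cdot,\cdot)$ in the mean and $f'(\psi)$ uniformly, both with error $t$, using an exponent $\tau_1$ to be chosen last. For $f'(\psi)$ we use Proposition 3.4, noting that $\chi_{(a,b)}(\psi_1)$ is a simple table. Let $T$ be the integral operator whose kernel is the product of these two tables. By (4.2), $\|T-T_0\|\le Ct^\beta$.

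Let $c_0\ge1$ be the exponent of Lemma 3.3 in dimension $2N$. Put
$$h=t^{\min\{\beta,\ \tau/(8Nc_0)\}},\qquad P=P_h .$$
By (4.1), $\|(I-P)T\|\le Ch^\sigma$. Hence $R_0=(I+PT)^{-1}$ exists and is uniformly bounded. Moreover,
$$R_0=I-YT,\qquad Y=R_0P=(I+PTP)^{-1}P=PYP .$$
The operator $U=I-R_0(I+T)=-R_0(I-P)T$ has norm at most $Ch^\sigma$. Choose $n=n(\tau)$ such that $\|U^n\|\le t$ for small $t$. Then
$$R_1=\sum_{j<n}U^jR_0\quad\text{satisfies}\quad I-R_1(I+T)=U^n,$$
so (4.4) holds for $R_1$.

Since $U=-T+YT+YT^2$, the operator $R_1-I$ is a fixed linear combination of nonempty words in $T$ and $Y$. Each word is either a power of $T$ or of the form $T^iXT^j$, where $X$ is a product of the matrices $Y$ and $PT^lP$. These matrices have $O(h^{-N})$ rows and bounded norms. Compute the entries of $PT^lP$ with error $t^2$ by Proposition 3.4. Then $O(h^{-3N})$ further operations give each $X$ with error $Ct$ in operator norm.

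Split the kernel of $X$ into its $O(h^{-2N})$ constant blocks. For each block, the corresponding part of the kernel of $T^iXT^j$ is an expression whose form depends only on $n$. Tabulate these parts *separately*, and likewise the kernels of the powers of $T$, with error $t^2$. This approximates the kernel of $R_1-I$ by a sum of at most
$$Ch^{-2N}(Mt^{-\tau_1})^{c(\tau)}$$
simple functions. Lemma 3.3 turns the sum into a table $\varrho$ with $\|R-R_1\|\le Ct$.

In this last step, $h^{-2N}$ is raised only to the power $c_0$, which does not depend on $n$. The total cost is therefore at most $Ct^{-\tau/2}(Mt^{-\tau_1})^{c(\tau)}$, after enlarging $c(\tau)$. Choose $\tau_1=\tau/(2c(\tau))$. ☐

With this $R$ we define the chord map
$$\Phi_\theta(w)=w-R\big(w+G(\theta)f(w)-g(\theta)\big). \tag{4.5}$$

**Corollary 4.3.** *If $|\theta-\theta_0|\le t$ and $\|w-\phi[\theta]\|\le(L+1)t$, then*
$$\|\Phi_\theta(w)-\phi[\theta]\|\le Ct^\beta\|w-\phi[\theta]\|.$$

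*Proof.* With $e=w-\phi[\theta]$, the difference on the left equals
$$(I-R(I+T_0))e-R\big(G(\theta)(f(w)-f(\phi[\theta]))-T_0e\big).$$
Apply (4.4), and (4.3) with $(2L+1)t$ in place of $t$. ☐

## 5. Computation of the Nominal Solution

Proposition 4.2 is useful only if the table $\psi$ is very small. Repeated application of (4.5) does not produce such a table, since size and complexity grow with every step. The following lemma resets both.

**Lemma 5.1.** *There are $C_0$ and $c$, independent of $\tau$, with the following property. From a simple table $\psi$ of size $M$ with $\|\psi-\phi[\theta_0]\|\le1$, one can compute in $CM^c\varepsilon^{-\tau}$ operations a table $\psi^+$ with*
$$\|\psi^+-\phi[\theta_0]\|\le C_0\|\psi-\phi[\theta_0]\|+\varepsilon/4 .$$
*Its size is at most $C\varepsilon^{-\tau}$. This bound and the complexity of $\psi^+$ do not depend on the size or complexity of $\psi$.*

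*Proof.* We suppress $\theta_0$. Take a grid of width $h=\varepsilon^{\tau/(4N)}$. For a cell $Q$, let $Q^*$ be the union of the cells whose centers lie within a large fixed multiple of $h$ from the center of $Q$. Then $Q^*$ consists of $O(1)$ cells, and $\operatorname{dist}(Q,D\setminus Q^*)\ge h$.

For $x\in Q$, split $G=G^{\rm near}+G^{\rm far}$ by integrating over $Q^*$ and over its complement. By (4.1), $\|G^{\rm near}\|\le Ch^\sigma$.

By Assumption (2), the function $v=G^{\rm far}f(\psi)$ satisfies $|\partial^\alpha v|\le C_\alpha h^{-|\alpha|}$ on each $Q$, whatever $\psi$ is. Interpolate it on subcells of width $h\varepsilon^{\tau_1}$, with a fixed degree high enough for error $C\varepsilon^2$. Each nodal value is computed to this accuracy in $CM^c\varepsilon^{-c\tau_1}$ operations, by Assumption (3) and Proposition 3.4. Call the interpolant $\tilde v$. It has $O(\varepsilon^{-N\tau_1})$ polynomial pieces on each $Q$.

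Now set
$$w^0=0,\qquad w^{j+1}=g-\tilde v-G^{\rm near}f(w^j).$$
Comparison with $\phi=g-G^{\rm far}f(\phi)-G^{\rm near}f(\phi)$ gives, for small $\varepsilon$,
$$\|w^n-\phi\|\le(Ch^\sigma)^n\|\phi\|+2\|\tilde v-G^{\rm far}f(\phi)\|\le C_0\|\psi-\phi\|+C\varepsilon^2 ,$$
where $n=n(\tau)$ is sufficiently large. Replacing $g$ and $k$ by tables with error $\varepsilon^2$ and size $C\varepsilon^{-\tau_1}$ adds $C\varepsilon^2$.

The restriction of $w^n$ to $Q$ involves only a bounded number of cells. After these cells are rescaled to unit cubes, it is an expression whose form depends only on $n$. Its inputs are restrictions of the tables for $g$, $k$ and $\tilde v$, of size at most $C\varepsilon^{-N\tau_1}$. Proposition 3.4 tabulates it with error $\varepsilon^2$ in $C\varepsilon^{-c(\tau)\tau_1}$ operations.

Join the tables of the $O(\varepsilon^{-\tau/4})$ cells, and choose $\tau_1$ sufficiently small in terms of $\tau$. The input $\psi$ has entered only through the coefficients of $\tilde v$, which proves the last assertion. ☐

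**Proposition 5.2.** *The function $\phi[\theta_0]$ is tabulable on $D$, with constants independent of $\theta_0$.*

*Proof.* Apply Proposition 4.2 with exponent $1$ and a fixed $t$ to the given piecewise constant approximation, restricted to $\theta_0$. The resulting $R$ has bounded size. Here $t$ is chosen so small that the contraction factor in Corollary 4.3 is at most $1/(2C_0)$. This choice fixes the accuracy required of the initial approximation.

Starting from that approximation, repeat two steps. First tabulate $\Phi_{\theta_0}(\psi)$ with error $C\varepsilon^2$ by Proposition 3.4. Then apply Lemma 5.1.

The errors satisfy $e_{j+1}\le e_j/2+\varepsilon/3$. They remain below $t$ and fall below $\varepsilon$ after $O(\log(1/\varepsilon))$ cycles. Every cycle starts with a table of size $C\varepsilon^{-\tau}$ whose complexity is bounded independently of $j$. A cycle therefore costs $C\varepsilon^{-c\tau}$ operations, with $c$ independent of $\tau$. Since $\tau$ is arbitrary, the claim follows. ☐

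## 6. Update Strategies and Error Estimates

Given an approximation $\psi^0$ of $\phi[\theta_0]$ and the operator $R$ of Proposition 4.2, we consider the updates
$$\psi^{j+1}(\theta)=\Phi_\theta(\psi^j(\theta)),\qquad \mathcal C^{(n)}(\theta)=\Pi\,\psi_1^n(\theta). \tag{6.1}$$
In the setting of [9], with (1.1), data affine in $\theta$, and exact $\psi^0$ and $R=(I+T_0)^{-1}$, the first update $\mathcal C^{(1)}$ is $\mathcal C_3$. We carry out (6.1) offline, for all nearby parameters at once.

**Theorem 6.1.** *Suppose that Assumptions (1)–(5) hold, and let $\eta>0$.*

*(a) For every $\nu\in\mathbb N$ there are $\Lambda$, $C$ and $\rho_0>0$ with the following property. For each $\theta_0\in\Theta$ and $\rho\le\rho_0$, one can compute in $C\rho^{-\eta}$ operations a table $\tilde\phi$ in the variables $(\theta,x)$, of complexity $\Lambda$, such that*
$$\|\Pi\tilde\phi_1(\theta)-u[\theta]\|\le\|\tilde\phi(\theta)-\phi[\theta]\|\le\rho^\nu\qquad\text{for }|\theta-\theta_0|\le\rho .$$

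*(b) The functions $\phi$ and $u$ are tabulable on $\Theta\times D$. After $C_\eta\varepsilon^{-\eta}$ operations offline, a number in $[a,b]$ within $\varepsilon$ of $u[\theta](x)$ is obtained for any $(\theta,x)$ in $C_\eta\log(1/\varepsilon)$ operations.*

*Proof.* (a) The choices must be made in the following order.

First fix $n$ with $n\beta\ge\nu$. The function $\psi^n(\theta)(x)$ is an expression $E_n$ in $\psi^0$, $\varrho$, $g$ and $k$. Let $c_n\ge1$ be its exponent from Proposition 3.4.

Next put $\tau=\min\{1,\eta/(3c_n)\}$, and let $c(\tau)\ge1$ be the exponent from Proposition 4.2.

Then use Proposition 5.2 to compute a simple table $\psi^0$ within $\rho$ of $\phi[\theta_0]$, at cost $C\rho^{-\tau/c(\tau)}$. Its complexity may be large, but this affects neither $c_n$ nor $c(\tau)$. Proposition 4.2 with $t=\rho$ now yields $\varrho$ at cost $C\rho^{-2\tau}$.

For $|\theta-\theta_0|\le\rho$ we have $\|\psi^0-\phi[\theta]\|\le(L+1)\rho$. For small $\rho$, Corollary 4.3 applies at every step and gives
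$$\|\psi^n(\theta)-\phi[\theta]\|\le C\rho^{1+n\beta}\le C\rho^{\nu+1}.$$

Replace $g$ and $k$ by tables with error $\rho^{\nu+1}$ and cost $C\rho^{-\tau}$. Since $R$ is bounded and $f$ is bounded and Lipschitz, this changes $\psi^n$ by at most $C\rho^{\nu+1}$. All inputs of $E_n$ now have size at most $C\rho^{-2\tau}$ and are bounded by a fixed power of $1/\rho$. Proposition 3.4 tabulates $E_n$ with error $\rho^{\nu+1}$ in
$$C\rho^{-2\tau c_n-\tau}\le C\rho^{-\eta}$$
operations. The total error is $C\rho^{\nu+1}\le\rho^\nu$. The estimate for $u$ follows because $\Pi$ is nonexpansive.

(b) Put $\rho=\varepsilon^{1/\nu}$ and divide $\Theta$ into $O(\rho^{-d})$ cubes of diameter at most $\rho$. Apply (a) with $\eta=1$ on each cube. The joined table has error $\varepsilon$ and costs $C\varepsilon^{-(d+1)/\nu}$ operations. Since $\nu$ is arbitrary, $\phi$ and $u$ are tabulable.

Finally, apply Lemma 3.1 to the pieces of a table for $u$ with error $\varepsilon/2$. This raises the cost to a power depending only on $d+N$, which is compensated by increasing $\nu$. A query consists of point location, bisection with error $\varepsilon/2$, and projection onto $[a,b]$. ☐

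**Remark 6.2.** By Proposition 3.4, integrals over $D$ of smooth functions of $(\theta,x,\phi,u)$ are tabulable on $\Theta$ as well. This includes optimal values of control problems.

**Remark 6.3.** The theorem is a complexity result for a fixed problem in exact real arithmetic. The constants furnished by the proof grow very rapidly with $d$, $N$ and $1/\eta$. No claim is made about practical efficiency.

## 7. A Lower Bound without the Measure Condition

We now show that smooth data alone do not suffice. The construction makes the equation compose oscillating functions, as in the depth separation argument of Telgarsky [13].

**Theorem 7.1.** *Let $\Theta=D=[0,1]$, $a=0$ and $b=\infty$. There are a symmetric positive semidefinite operator $G$ with $C^\infty$ kernel and functions $g_0,g_1\in C^\infty(D)$ such that the solution of*
$$u=\Pi(g_0+\theta g_1-Gu)$$
*is not tabulable on $\Theta\times D$. More precisely, there is a sequence $\varepsilon_n\to0$ such that every table of complexity $\Lambda$ within $\varepsilon_n$ of $u$ has size at least $\varepsilon_n^{-1/6}/C(\Lambda)$. Assumptions (1)–(4) are satisfied.*

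*Proof.* We construct one block in each interval $(2^{-n-1},2^{-n})$, $n\ge1$. Different blocks do not interact.

*The data.* Fix $n$. In its interval choose translates $\omega_i^\pm$, $1\le i\le n+1$, of a smooth bump $\omega\ge0$ with $\max\omega=1$, with disjoint supports. Put $\mu=\int\omega^2$. On each support let $X\in[0,1]$ be the corresponding translate of $\mu^{-1}\int_{-\infty}^x\omega^2$. For an integer $M\ge200$ set
$$q=\frac1{2\pi M^4},\qquad A_i=M^{-n}q^{i-1},\qquad e(X)=\frac{\cos(2\pi MX)}{M^2},$$
and let $w_i=\omega_{i+1}^++\omega_{i+1}^--\omega_i^++\omega_i^-$. The data of the block are
$$Gv=\frac1{\mu M}\sum_{i=1}^n\langle w_i,v\rangle w_i,\qquad g(\theta)=A_1\theta(\omega_1^++\omega_1^-)-\sum_{i=1}^{n+1}\sum_\pm A_i\omega_i^\pm\,(X\mp e(X)).$$

The $C^n$ norms of this kernel and of $g$ tend to zero as $M\to\infty$. Choose $M=M_n$ so that they are at most $2^{-n}$. The sums over all blocks are then smooth. The operator is monotone, so there is a unique solution, and it is Lipschitz continuous in $\theta$ [9, Section 3]. Testing $v+G\chi v=0$ with $\chi v$, where $\chi$ is any characteristic function, proves the injectivity in Assumption (4).

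*Reduction to a recursion.* Define $s_1=\theta$, $s_{n+2}=0$, and
$$A_{i+1}s_{i+1}=-(\mu M)^{-1}\langle w_i,u[\theta]\rangle,\qquad 1\le i\le n .$$
On the support of $\omega_i^\pm$ we have
$$u=A_i\omega_i^\pm\big(s_i-X\pm(e(X)-qs_{i+1})\big)_+ . \tag{7.1}$$
Let $J_i^\pm$ be the integral of the last factor over $X\in[0,1]$. Then $\langle\omega_i^\pm,u\rangle=\mu A_iJ_i^\pm$, and hence
$$s_{i+1}=2\pi M^3(J_i^+-J_i^-)-M^{-1}(J_{i+1}^++J_{i+1}^-).$$

Put $S=\max\{1,|s_1|,\dots,|s_{n+1}|\}$. The second term is bounded by $6S/M$. Deleting $qs_{i+1}$ from $J_i^\pm$ changes the first term by at most $2S/M$. Moreover, $(y+e)_+-(y-e)_+$ differs from $2e\chi_{\{y>0\}}$ only for $|y|\le M^{-2}$, and there by at most $M^{-2}$. With $s_i^*=\Pi_{[0,1]}s_i$, integration gives
$$|s_{i+1}-2\sin(2\pi Ms_i^*)|\le(8S+4\pi)/M\le21S/M .$$
Thus $S\le2+21S/200$. It follows that $S\le3$, and the right-hand side above is less than $\frac12$.

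*Counting oscillations.* Suppose that $s_i\le0$ at one end of a parameter interval and $s_i\ge1$ at the other. By continuity, $s_i$ passes successively through the values $(l+\frac14)/M$ and $(l+\frac34)/M$, $0\le l<M$. So the interval contains $M$ disjoint subintervals with $s_{i+1}\ge\frac32$ at one end and $s_{i+1}\le-\frac32$ at the other. Starting from $s_1=\theta$, we obtain $M^n$ such intervals for $s_{n+1}$.

Choose $x_n$ with $\omega_{n+1}^+(x_n)=1$. By (7.1), $u[\theta](x_n)$ is zero at one end of each of these intervals and at least $A_{n+1}/3$ at the other. Let
$$\varepsilon_n=A_{n+1}/10\ge M^{-6n}.$$
If a table $\tilde u$ is within $\varepsilon_n$ of $u$, the set $\{\theta:\tilde u(\theta,x_n)>A_{n+1}/6\}$ has at least $M^n\ge\varepsilon_n^{-1/6}$ boundary points. Each piece of the table contributes at most $C(\Lambda)$ of them. ☐

The operator in this example is built for the purpose. We do not know whether the same lower bound can occur for the Poisson equation.

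## 8. Applications in Optimal Control

### 8.1. Distributed Control of an Elliptic Equation

Let $\Omega=(0,1)^N$, $\gamma>0$ and $-\infty<a<0<b<\infty$. For $y_d\in C^\infty(\Theta\times\overline\Omega)$ and a smooth nondecreasing function $\zeta$, consider
$$\begin{aligned}&\text{minimize}\quad \tfrac12\|y-y_d(\theta)\|_{L^2}^2+\tfrac\gamma2\|u\|_{L^2}^2\\ &\text{subject to}\quad -\Delta y+\zeta(y)=u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,\quad a\le u\le b.\end{aligned} \tag{$\mathcal E_\theta$}$$
The optimality system consists of the state equation and
$$-\Delta p+\zeta'(y)p=y_d(\theta)-y,\qquad p|_{\partial\Omega}=0,\qquad u=\Pi(p/\gamma).$$
We use the second-order condition
$$\int_\Omega\big((1+p\,\zeta''(y))z^2+\gamma v^2\big)\,dx>0 \tag{8.1}$$
for all nonzero $v\in L^2(\Omega)$ that vanish where $u\in\{a,b\}$. Here $z\in H_0^1(\Omega)$ solves $-\Delta z+\zeta'(y)z=v$.

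To verify (1.1), we need the Remez inequality [5]: a nonzero polynomial $P$ of degree at most $j$ on a ball or cube $B$ satisfies
$$\operatorname{meas}\{x\in B:|P(x)|\le s\max_B|P|\}\le Cs^{1/j}\operatorname{meas}B. \tag{8.2}$$

**Lemma 8.1.** *Let $W:\Theta\times\Omega\to\mathbb R^2$ be continuous and $C^2$ in $x$, with $|\Delta W-q|\le C|W|$ for some $q\in C^\infty(\Theta\times\overline\Omega)^2$. Suppose that no $W(\theta,\cdot)$ has a zero of infinite order. Then for every compact $K\subset\Omega$ there are $C,\kappa>0$ such that*
$$\operatorname{meas}\{x\in K:|W(\theta,x)|\le t\}\le Ct^\kappa\quad\text{for all }\theta\text{ and }t>0 .$$

*Proof.* By compactness it suffices to work near one point $(\theta_0,x_0)$. For nearby $(\theta,x)$ put $S(r)=\max_{B_r(x)}|W(\theta,\cdot)|$. Choose an integer $j\ge2$ such that, with $\mu=j+\frac12$, the quotient $r^{-\mu}S(r)$ at $(\theta_0,x_0)$ is unbounded as $r\to0$.

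*Polynomial approximation.* Suppose that $S(r)\ge r^\mu$. Let $q_*$ be the Taylor polynomial of $q$ at $x$ of degree $j-2$. The solution $V$ of $\Delta V=\Delta W-q_*$ in $B_r$ with zero boundary values satisfies
$$|V|\le C(r^2S(r)+r^{j+1})\le Cr^{1/2}S(r).$$
Moreover, $\Delta^j(W-V)=0$. Let $P$ be the Taylor polynomial of $W-V$ at $x$ of degree $j$. Interior estimates for polyharmonic functions give
$$\max_{B_{sr}}|W-P|\le C(s^{j+1}+r^{1/2})S(r),\qquad 0<s\le\tfrac12 . \tag{8.3}$$

*Doubling.* We claim that, for a small fixed $\lambda$ and $r^{1/2}\le\lambda^{2j+2}$, the inequalities
$$S(r)\ge r^\mu,\qquad S(\lambda r)\ge\lambda^\mu S(r) \tag{8.4}$$
imply the same inequalities with $\lambda r$ in place of $r$. The first is immediate. By (8.3), $|W-P|$ is at most $C\lambda^{1/2}S(\lambda r)$ on $B_{\lambda r}$, and at most $C\lambda^{j+3/2}S(\lambda r)$ on $B_{\lambda^2r}$. Since $P$ has degree at most $j$, we have $\max_{B_{\lambda^2r}}|P|\ge C^{-1}\lambda^j\max_{B_{\lambda r}}|P|$. Therefore, for small $\lambda$,
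$$S(\lambda^2r)\ge\big(\tfrac12C^{-1}\lambda^j-C\lambda^{j+3/2}\big)S(\lambda r)\ge\lambda^\mu S(\lambda r).$$

At $(\theta_0,x_0)$, the sequence $Q_i=\lambda^{-i\mu}S(\lambda^i)$ is unbounded and satisfies $Q_{i+1}\le\lambda^{-\mu}Q_i$. Hence $Q_{i+1}>Q_i>1$ for arbitrarily large $i$. Fix such an $i$. The strict inequalities persist in a neighborhood of $(\theta_0,x_0)$. In this neighborhood, (8.4) holds for $r=\lambda^i$ and, by induction, for all smaller powers of $\lambda$.

*The measure estimate.* Let $s$ be a sufficiently small power of $\lambda$, and put $r=s^{2j+2}$ and $\ell=sr$. Then $S(\ell)\ge s^\mu S(r)\ge\ell^\mu$. By (8.3), $|W-P|\le Cs^{1/2}S(\ell)$ on $B_\ell$. At points of $B_\ell$ where $|W|\le t:=s^{1/2}\ell^\mu$, we thus have $|P|\le Cs^{1/2}\max_{B_\ell}|P|$.

By (8.2), applied to the largest component of $P$, these points occupy a fraction at most $Cs^{1/(2j)}$ of $B_\ell$. Cover a neighborhood of $x_0$ by such balls with bounded overlap. Since $t$ is a fixed power of $s$, and $s$ runs through a geometric sequence, the assertion follows. ☐

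**Theorem 8.2.** *Suppose that $y_d(\theta,\cdot)$ is real analytic in $\Omega$ for each $\theta$. Then Assumptions (1)–(5), and hence the conclusions of Theorem 6.1, hold for $(\mathcal E_\theta)$ in each of the following cases.*

*(a) The state equation is the Poisson equation, that is, $\zeta=0$.*

*(b) The function $\zeta$ is real analytic with $\gamma\max\{|a|,b\}\sup|\zeta''|<1$, and $\theta\mapsto(y,p)\in C(\overline\Omega)^2$ is a continuous branch of solutions of the optimality system that satisfies (8.1).*

*Proof.* If $\zeta=0$, strong convexity gives a unique optimal control, which is continuous in $\theta$ with values in $L^2$. Being bounded, it is continuous with values in every $L^r$, $r<\infty$. So $(y,p)$ is continuous with values in $C(\overline\Omega)^2$, and (8.1) is obvious. It therefore suffices to prove (b).

*Assumptions (1)–(3).* Let $\mathcal S=(-\Delta)^{-1}$, $D=\overline\Omega$ and $\phi=(p/\gamma,y)$. The optimality system is $(\mathcal D_\theta)$ with
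$$G=\operatorname{diag}(\mathcal S,\mathcal S),\qquad g=(\mathcal Sy_d/\gamma,\,0),\qquad F(\phi,u)=\big(\phi_2/\gamma+\zeta'(\phi_2)\phi_1,\ \zeta(\phi_2)-u\big).$$
By reflection, the kernel of $\mathcal S$ is $\sum_J(\det J)\,E(x-Jx')$. Here $J$ runs through the diagonal matrices with entries $\pm1$, and $E$ is the $2$-periodic fundamental solution of $-\Delta$. For $x,x'\in\overline\Omega$ and $l\in\mathbb Z^N$ we have $|x-Jx'-2l|\ge|x-x'|$. After a partition of unity, Lemma 2.2 applies with $Z=x-Jx'-2l$. Proposition 3.4 then shows that $g$ is tabulable, and $g$ is clearly Lipschitz in $\theta$.

*Assumption (4).* Let $(\pi/\gamma,z)$ lie in the kernel of $I+T_\theta$, and put $v=\chi_{\{a<p/\gamma<b\}}\,\pi/\gamma$. Then
$$-\Delta z+\zeta'(y)z=v,\qquad -\Delta\pi+\zeta'(y)\pi=-(1+p\,\zeta''(y))z .$$
Testing these equations with $\pi$ and $z$, respectively, shows that the integral in (8.1) vanishes. Hence $v=0$, and then $z=\pi=0$.

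*Assumption (5).* Fix $\alpha\in\{a,b\}$. The function $H(s)=s+\gamma\alpha\zeta'(s)$ is an analytic diffeomorphism of $\mathbb R$ with $\inf H'>0$. Put
$$Y=H^{-1}(y_d),\qquad W=(p-\gamma\alpha,\ y-Y),\qquad q=\zeta(Y)-\Delta Y-\alpha .$$
The optimality system gives
$$\Delta W_1=\zeta'(y)W_1+H(y)-H(Y),\qquad \Delta W_2=\zeta(y)-\zeta(Y)+\alpha-u+q . \tag{8.5}$$
Since $|u-\alpha|\le|W_1|/\gamma$, we have $|\Delta W-(0,q)|\le C|W|$. By interior regularity, $W$ is locally bounded in $C^{2,1/2}$, uniformly in $\theta$.

Suppose that $W(\theta,\cdot)$ has a zero of infinite order. Testing (8.5) with rescaled test functions shows that all Taylor coefficients of $q(\theta,\cdot)$ vanish there. By analyticity, $q(\theta,\cdot)=0$, so $|\Delta W|\le C|W|$. Aronszajn's theorem [2] states that a vector-valued solution of this inequality on a connected open set vanishes identically if it has a zero of infinite order. This contradicts $W_1=-\gamma\alpha\ne0$ on $\partial\Omega$. Thus Lemma 8.1 applies.

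It remains to pass from $W$ to $W_1$. By continuity and the boundary condition, the sets $\{|W_1|\le t\}$ lie in a fixed compact subset of $\Omega$ for small $t$. Cover that subset by grid cubes of side $t^{2/5}$.

Suppose that a cube contains a point with $|\Delta W_1|\ge t^{1/10}$. The quadratic Taylor polynomial $P$ of $W_1$ at that point satisfies $|W_1-P|\le Ct$ and $\max|P|\ge t^{9/10}/C$ on the cube. By (8.2), the set $\{|W_1|\le t\}$ occupies a fraction at most $Ct^{1/20}$ of this cube.

In all other cubes, (8.5) and $\inf H'>0$ show that $|W_1|\le t$ implies $|W|\le Ct^{1/10}$. Lemma 8.1 bounds the measure of these points by a positive power of $t$. This proves (1.1). ☐

In case (a), no hypothesis is placed on the solution or its active set. Components of the active set may appear, merge and degenerate anywhere in the parameter range.

### 8.2. Boundary Control of an Elliptic Equation

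The example in [9, Section 8.2] concerns Neumann control of $-\Delta y+y=0$ on the unit square. Here $D$ consists of the four edges. The kernel of $G$ is $\gamma^{-1}\sum_JE(x-Jx')$, where $E$ is now the $2$-periodic fundamental solution of $(1-\Delta)^2$. Lemma 2.2 applies as above.

For a family of desired states in $C^\infty(\Theta\times\overline\Omega)$, the function $g$ is the restriction to the edges of a tabulable function on the square. Assumption (4) follows from [9, Corollary 5.1] and the monotonicity of $G$. Theorem 6.1 therefore holds for this problem whenever (1.1) does. In contrast to the distributed case, we have not derived (1.1) from analyticity here.
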